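# Sharp Bounds and a Square-Root Law for Hidden Confounding of When and What to Do

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that evaluate treatment timing policies, such as Earliest Disagreement Q-Evaluation (EDQ), assume that nothing unrecorded drives both treatments and outcomes. We determine what can be learned when this fails. An arbitrary hidden process may multiply the treatment intensity by a factor between $1/\Gamma$ and $\Gamma$, and may affect everything else without restriction. We characterize the identified set exactly, by a convex program with a one-dimensional hidden state. For every target policy and every data distribution with a noisy outcome, its width is of order $\mathbb E\min\{1,(1-1/\Gamma)(\sqrt N+D)\}$. Here $N$ is the number of treatments and $D$ is the integrated difference between the target and observed intensities. One extra term in the EDQ label, followed by a shift on the probit scale, gives a valid bound whose constants are optimal as $\Gamma\to1$.

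## 1 Introduction

Decisions about when to treat often rest on information that is never recorded. A physician may bring a dose forward because a patient looks unwell, and the same signs predict the outcome. An estimate of the effect of a new dosing policy is then biased, and a decision maker needs to know by how much.

Wald et al. (2025) formulate the evaluation of such policies as an intervention on the intensity of a point process. Their method, EDQ, needs neither importance weights nor a model of the patient's dynamics. It assumes no unobserved confounding, and they leave bounds on the resulting error as an open problem.

*Bounding this error* requires more than existing sensitivity analyses provide. A hidden condition persists and influences every treatment, so it cannot be confined to one decision or redrawn at each step. Timing policies with overlap are also randomized. One can bound the value of each fixed schedule and average the bounds, but this lets a different confounder act against each schedule. The result can be vacuous when the true error is close to zero.

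In this work we analyze a single hidden process that acts at all times. Our contributions are as follows:

- **Theorem 1** gives the identified set exactly, for any $\Gamma$ and any history-dependent policy.
- **Theorem 2** determines its width up to constants. Confounding accumulates linearly in the net disagreement between the policies, but only as the square root of the number of treatments.
- **Theorems 3 and 4** give an explicit bound computed by a modification of EDQ, and show that it is asymptotically sharp.

We define the problem, state the results, and discuss related work and examples. All proofs are in Appendix A.

## 2 Off-Policy Evaluation with Confounded Decision Point Processes

**Marked point processes.** A trajectory consists of a baseline history $\mathcal H_0$ and finitely many events in $[0,T]$, with values in Polish spaces. We write $\mathcal H_t$ for the history up to time $t$ and for its $\sigma$-algebra. Treatments $(t_k,a_k)$ have types in a finite set $\mathcal A$, and the other events are observations and rewards. All event types have intensities, and no two events are simultaneous. An outcome $Y\in[0,1]$ is recorded at the end. It may be a function of the trajectory or a further measurement. The data have law $P_{\rm obs}$.

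Treatments have intensity $\lambda_{\rm obs}(t,a)$ given the history, and the target policy is another predictable intensity $\lambda(t,a)$. We assume that both are bounded and that $\lambda=0$ wherever $\lambda_{\rm obs}=0$. The size of the bound plays no role in our results. An integral written without a differential runs over time and over all marks of a treatment.

### 2.1 Problem Definition

Replacing $\lambda_{\rm obs}$ by $\lambda$ gives the law $P$, with density process

$$L_t=\prod_{t_k\le t}\frac{\lambda}{\lambda_{\rm obs}}(t_k,a_k)\,\exp\Big(-\int_0^t(\lambda-\lambda_{\rm obs})\Big).$$

EDQ estimates $p=\mathbb E_P[Y]$, which is the value of the policy when there is no confounding.

**Definition 1.** Let $\Gamma>1$. A *$\Gamma$-confounder* is a filtered probability space $(\Omega,(\mathcal F_t),\mathbb P)$ with $\mathcal H_t\subseteq\mathcal F_t$, on which the data have law $P_{\rm obs}$. Each treatment carries an unrecorded mark $\xi\in[0,1]$, and treatments have $\mathcal F$-intensity
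$$r(t,a,\xi)\,\lambda_{\rm obs}(t,a)\,dt\,d\xi,\qquad 1/\Gamma\le r\le\Gamma .$$

The filtration $\mathcal F$ holds all hidden information, with any dimension and any memory. The mark $\xi$ represents a momentary hidden state, so memoryless confounders are included. The restriction on $r$ is the analogue for intensities of the sensitivity model of Tan (2006).

Following Røysland (2011), an intervention changes the $\mathcal F$-intensity of treatments and no other mechanism. For a bounded predictable $\mu$ that vanishes where $\lambda_{\rm obs}$ does, let $\mathbb P^\mu$ have density $\prod_k(\mu/r\lambda_{\rm obs})\exp(-\int(\mu-r\lambda_{\rm obs}))$ with respect to $\mathbb P$. The true value of the target policy is

$$\theta=\mathbb E^{\lambda}[Y]=\mathbb E[L_TW_TY],\qquad W_t=\prod_{t_k\le t}\frac1{r(t_k,a_k,\xi_k)}\,\exp\Big(\int_0^t(r-1)\lambda_{\rm obs}\Big).$$

The *identified set* consists of the values $\theta$ of all $\Gamma$-confounders. Its supremum and infimum are $\theta^+$ and $\theta^-$. Results for $\theta^-$ follow by replacing $Y$ with $1-Y$. Throughout,
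$$\gamma=\Gamma-1,\qquad \eta=1-1/\Gamma .$$

### 2.2 Partial Identifiability via a Scalar Hidden State

We first remove the optimization over hidden processes. An adversary sees a complete recorded trajectory and proposes how it was confounded. It then pays a price for having seen the future.

**Definition 2.** A *scenario* $\mathsf s$ consists of a measurable function $\kappa:[0,T]\times\mathcal A\to[0,1]$ and labels $j_1,j_2,\ldots\in\{+,-\}$. Put $r_+=\Gamma$, $r_-=1/\Gamma$, $\kappa_+=\kappa$ and $\kappa_-=1-\kappa$. Along a trajectory, define

$$w_t=\int_0^t(\kappa_+r_++\kappa_-r_--1)\lambda_{\rm obs}-\sum_{t_k\le t}\log r_{j_k},$$

$$M^{a,j}_t=\#\{k:t_k\le t,\ a_k=a,\ j_k=j\}-\int_0^t\kappa_j(s,a)\,r_j\,\lambda_{\rm obs}(s,a)\,ds .$$

A *price* $\varphi$ is a family of bounded measurable functions $\varphi^{a,j}(t,\mathcal H_{t-},w)$ that are continuous in $w\in\mathbb R$.

**Theorem 1.** *The identified set is the closed interval $[\theta^-,\theta^+]$, and*

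$$\theta^+=\inf_\varphi\ \mathbb E_{P_{\rm obs}}\Big[\max_{\mathsf s}\Big\{L_Te^{w_T}Y-\sum_{a,j}\int_0^T\varphi^{a,j}(t,\mathcal H_{t-},w_{t-})\,dM^{a,j}_t\Big\}\Big].\tag{1}$$

The objective is convex in $\varphi$, and every price gives a valid upper bound. The inner maximum is a deterministic control problem along one trajectory, with the single state variable $w$. No model of the observations is needed.

## 3 Model Free Bounds for Decision Point Processes

### 3.1 The Square-Root Law

Let $N_t$ be the number of treatments up to time $t$, and define the *net disagreement*
$$D_t=\int_0^t|\lambda-\lambda_{\rm obs}| .$$
Write $N=N_T$ and $D=D_T$. EDQ samples the two policies independently, so they disagree at rate $\lambda+\lambda_{\rm obs}$. The rate $|\lambda-\lambda_{\rm obs}|$ counts only the disagreements that no coupling can avoid. Finally, let
$$\omega=\operatorname*{ess\,inf}\ \min_y\mathbb E_P\big[\,|Y-y|\ \big|\ \mathcal H_T\big]$$
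measure the noise in the outcome that the trajectory does not explain.

**Theorem 2.** *There are universal constants $c,C>0$ such that, for every $P_{\rm obs}$, $\lambda$ and $\Gamma>1$,*

$$c\,\omega R\le\theta^+-p\le CR,\qquad c\,\omega R\le p-\theta^-\le CR,\qquad\text{where } R=\mathbb E_P\min\{1,\ \eta(\sqrt N+D)\}.$$

*The lower bounds are achieved by hidden variables that are fixed at baseline.*

**Takeaways from Theorem 2.** The lower bounds hold for each data distribution, so they apply to any estimator at any sample size. When $\omega$ is bounded below, the worst-case error of the EDQ estimand is within a constant factor of the smallest possible. The quantity $R$ is itself a policy value under $P$.

Quantitative overlap controls the linear term as well.

**Corollary 1.** *If $\mathrm{KL}(P\|P_{\rm obs})\le k$, then $|\theta-p|\le C\eta\big(\sqrt{(1+k)\,\mathbb E_PN}+k\big)$ for a universal constant $C$.*

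### 3.2 Robust EDQ: Fitted Q-Evaluation with a Disagreement Bonus

Let $m(q)=\max\{0,\min(q,1-q)\}$. Define $\bar Q$ and $\bar q$ by

$$\bar Q_t=\mathbb E_P\Big[Y+\gamma\int_t^Tm(\bar Q_s)\,dD_s\ \Big|\ \mathcal H_t\Big],\qquad \bar q=\mathbb E\,\bar Q_0 .\tag{2}$$

This equation has a unique bounded solution, with values in $[0,1]$ (Lemma 3). It describes a policy value with an extra running reward. The earliest disagreement identity of Wald et al. (2025, Theorem 1) therefore applies to it, and leads to the following regression.

> **Algorithm 1: Robust EDQ.** Repeat:
>
> 1. Draw a trajectory and a starting time $t$.
> 2. Sample target treatments along the trajectory. Let $t'$ be the first observed or target treatment after $t$, or $T$ if there is none.
> 3. If there is none, set $\hat y=Y$. Otherwise set $\hat y=Q(\mathcal H'_{t'})$, where $\mathcal H'_{t'}$ records the target policy's decision at $t'$.
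> 4. Add $\gamma\int_t^{t'}m(Q(\mathcal H_s))\,dD_s$ to $\hat y$.
> 5. Take a gradient step on $(Q(\mathcal H_t)-\hat y)^2$, holding $\hat y$ fixed.

Only step 4 is new. Let $\Phi$ and $F$ be the standard normal and standard Laplace distribution functions, and define the shifts
$$\mathrm G_\sigma(q)=\Phi(\Phi^{-1}(q)+\sigma),\qquad \mathrm{Lap}_\delta(q)=F(F^{-1}(q)+\delta).$$
In the next two theorems, $K$ and $\bar D$ are constants with $\int_0^T\lambda\le K$ and $D\le\bar D$ on every trajectory.

**Theorem 3.** *We have $\bar q\le\mathrm{Lap}_{\gamma\bar D}(p)$, and*

$$\theta^+\le\min\Big\{\bar q+\tfrac\gamma2\sqrt K,\ \ \mathrm G_{\gamma\sqrt{K+1}}(\bar q)+\tfrac\gamma8\log(1+K)\Big\}.$$

*These bounds remain valid if the rate $dD_t/dt$ is replaced by any bounded predictable upper bound.*

**Theorem 4.**

*(a) Let $Y$ be binary, and let $V=\mathbb E_P\sum_k(\bar Q_{t_k}-\bar Q_{t_k-})^2$, where the sum is over treatments. Then*
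$$\theta^+\ge\bar q-5e^{\gamma\bar D}\big(\gamma\sqrt K+\gamma^2\bar D+\sqrt V\big)^{1/2}.$$

*(b) Let there be one treatment type and no other events. Take $\lambda_{\rm obs}=1$ on $[0,K+\bar D]$ and $\lambda=\mathbf 1_{[0,K]}$, and let $Y\sim\mathrm{Bernoulli}(p)$ be independent of the trajectory, with $0<p<1$. If $\gamma\to0$, $\gamma\sqrt K\to\sigma>0$ and $\gamma\bar D\to\delta$, then*
$$\theta^+\to\mathrm G_\sigma\big(\mathrm{Lap}_\delta(p)\big).$$

**Takeaways from Theorems 3 and 4.** Part (a) concerns frequent treatments that each matter little. If $\gamma\to0$, $\gamma\sqrt K\to0$ and $V\to0$ while $\gamma\bar D$ stays bounded, then $\bar q-\theta^+\to0$, whatever the observation process. Part (b) shows that the closed-form bound of Theorem 3 is asymptotically the best possible bound in terms of $(p,\Gamma,K,\bar D)$.

## 4 Related Work

**Causal inference in continuous time.** Identification through local independence is developed by Røysland (2011) and Røysland et al. (2022), and is assumed by Wald et al. (2025, 2026). Scharfstein and Robins (2002) study sensitivity to informative censoring under a specified selection function. Zhu and Zhou (2026) study estimation for continuous-time treatments with unmeasured confounders. We know of no earlier sharp bounds for general interventions on an intensity under bounded hidden confounding.

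**Sequential sensitivity analysis.** For one decision, Dorn and Guo (2023) derive sharp bounds in the model of Tan (2006). Namkoong et al. (2020) focus on a single confounded decision in a sequence. Kallus and Zhou (2020) and Bruns-Smith and Zhou (2023) assume that the confounder has no memory, and Kausik et al. (2024) show that memory makes evaluation harder. Other discrete-time bounds are given by Bonvini et al. (2022), Frauen et al. (2023), Alvarez and Ferrando (2026) and Ohnishi (2026).

The closest work is Tan (2023), who derives sharp bounds for a static strategy over any number of confounded periods. Shen et al. (2026) characterize sharp bounds for incremental interventions, presented for two periods. Tan's model constrains the potential outcomes of one strategy at a time, whereas Definition 1 constrains one hidden process shared by all strategies. Appendix A.3 gives an example where averaging the former bounds is asymptotically vacuous while our interval shrinks to a point. For a single decision, Levis et al. (2024) observe that bounds for a randomized policy need not collapse when it matches the observed policy, and they connect this to maximal couplings.

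**Techniques.** The form of (1) is that of information relaxation duals (Rogers, 2007; Brown et al., 2010), and optimization over enlarged filtrations appears in causal optimal transport (Acciaio et al., 2020). Our reduction to a scalar state adapts the concatenation of conditional laws used by Brunick and Shreve (2013). The two shifts have counterparts in differential privacy, where composition has a Gaussian limit and group privacy has a Laplace limit (Dong et al., 2022). Here treatments play the role of composition, and net disagreement plays the role of group size.

## 5 Examples

**Changing a rate.** Suppose both intensities are constant, with $K=\lambda T\ge1$. Then $R$ is of order $\min\{1,\eta(\sqrt K+|\lambda-\lambda_{\rm obs}|T)\}$. For instance, reduce the expected number of doses from 110 to 100, with $p=0.3$ and $\Gamma=1.02$. Bounding the weight $W_T$ directly gives a factor above 50 on a typical trajectory, which is vacuous. Theorem 3 gives $\theta\le0.46$.

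**Fixing a schedule.** Suppose instead that the target keeps the expected number of doses at $K$, but concentrates them in short prescribed windows. Then $D$ is close to $2K$. For noisy outcomes, the width is of constant order once $\eta\approx1/K$. If the target keeps the observed intensity, this happens only at $\eta\approx1/\sqrt K$.

## 6 Limitations and Future Work

Our results concern population quantities. We do not analyze sampling error or the optimization in Algorithm 1, and we report no experiments. The algorithm needs an upper bound on $|\lambda-\lambda_{\rm obs}|$, and the exact program (1) needs $\lambda_{\rm obs}$ itself. The lower bound in Theorem 2 is vacuous when the trajectory determines the outcome, although Theorems 1, 3 and 4(a) cover that case. Natural next steps are to restrict the effect of the hidden process on observations as well, and to optimize the policy against $\theta^-$.

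## References

- Acciaio, B., Backhoff-Veraguas, J., and Zalashko, A. (2020). Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization. *Stochastic Process. Appl.*, 130.
- Alvarez, A. and Ferrando, S. E. (2026). Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.
- Bonvini, M., Kennedy, E., Ventura, V., and Wasserman, L. (2022). Sensitivity analysis for marginal structural models. arXiv:2210.04681.
- Brown, D. B., Smith, J. E., and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Oper. Res.*, 58.
- Brunick, G. and Shreve, S. (2013). Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.*, 23.
- Bruns-Smith, D. and Zhou, A. (2023). Robust fitted-Q-evaluation and iteration under sequentially exogenous unobserved confounders. arXiv:2302.00662.
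- Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B*, 84.
- Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 118.
- Frauen, D., Melnychuk, V., and Feuerriegel, S. (2023). Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*.
- Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete*, 31.
- Jacod, J. and Mémin, J. (1981). Sur un type de convergence intermédiaire entre la convergence en loi et la convergence en probabilité. *Séminaire de Probabilités XV*.
- Kallus, N. and Zhou, A. (2020). Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS*.
- Kausik, C., Lu, Y., Tan, K., Makar, M., Wang, Y., and Tewari, A. (2024). Offline policy evaluation and optimization under confounding. *AISTATS*.
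- Levis, A. W., Kennedy, E. H., McClean, A., Balakrishnan, S., and Wasserman, L. (2024). Stochastic interventions, sensitivity analysis, and optimal transport. arXiv preprint.
- Namkoong, H., Keramati, R., Yadlowsky, S., and Brunskill, E. (2020). Off-policy policy evaluation for sequential decisions under unobserved confounding. *NeurIPS*.
- Ohnishi, Y. (2026). Sharp bounds for population and principal effects under latent sequential ignorability. arXiv:2610.14330.
- Rogers, L. C. G. (2007). Pathwise stochastic optimal control. *SIAM J. Control Optim.*, 46.
- Røysland, K. (2011). A martingale approach to continuous-time marginal structural models. *Bernoulli*, 17.
- Røysland, K., Ryalen, P., Nygård, M., and Didelez, V. (2022). Graphical criteria for the identification of marginal causal effects in continuous-time survival and event-history analyses. arXiv:2202.02311.
- Scharfstein, D. O. and Robins, J. M. (2002). Estimation of the failure time distribution in the presence of informative censoring. *Biometrika*, 89.
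- Shen, S., Bacak, V., and Kennedy, E. H. (2026). Sensitivity analysis for incremental effects, with application to a study of victimization & offending. arXiv:2601.17779.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8.
- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA*, 101.
- Tan, Z. (2023). Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.
- Wald, Y., Goldstein, M., Efroni, Y., van Amsterdam, W. A. C., and Ranganath, R. (2025). Time after time: Deep-Q effect estimation for interventions on when and what to do. *ICLR*.
- Wald, Y., Gao, X., Chopra, S., Lee, J., and Ranganath, R. (2026). Competing event world models: Autoregressive generation under interventions on when and what to do. arXiv:2612.04199.
- Zhu, H. and Zhou, Y. (2026). Estimating causal effects of continuous-time dynamic treatments with unmeasured confounders. arXiv:2604.00544.

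## A Proofs

### A.1 Notation and Definitions

We write $dN-\mu$ for the counting measure of treatments compensated by an intensity $\mu$. We use the following standard facts.

- For bounded $\mu$, the density process of $\mathbb P^\mu$ is a martingale, and treatments have intensity $\mu$ under $\mathbb P^\mu$. In the filtration of a marked point process, every martingale is its initial value plus an integral against the compensated process (Jacod, 1975).
- Davis's inequality: a local martingale started at $0$ satisfies $\mathbb E\sup_t|M_t|\le C\,\mathbb E[M]_T^{1/2}$.
- Consider the laws on the product of a Polish space and a compact metric space that have a fixed first marginal. They form a weakly compact convex set. On this set, integration of $f$ is continuous whenever $f$ is measurable in the first coordinate, continuous in the second, and dominated by an integrable function of the first (Jacod and Mémin, 1981). We call such $f$ *regular*.

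We also use the elementary inequality
$$0\le u-1-\log u\le\gamma^2/2\qquad\text{for }1/\Gamma\le u\le\Gamma.\tag{3}$$

All upper bounds after Theorem 1 pass through an intermediate law, under which the hidden factor multiplies the *target* intensity. Put

$$\hat{\mathbb P}=L_T\mathbb P,\qquad \mathbb P^\circ=\mathbb P^{r\lambda},\qquad A_t=\int_0^t(r-1)(\lambda-\lambda_{\rm obs}),\qquad Z_t=\prod_{t_k\le t}r^{-1}\exp\int_0^t(r-1)\lambda .$$

Under $\hat{\mathbb P}$, the data have law $P$.

**Lemma 1.** *On $\mathcal F_t$ we have $d\mathbb P^\circ/d\mathbb P=L_te^{-A_t}$ and $d\mathbb P^\lambda/d\mathbb P^\circ=Z_t$. Moreover $W=Ze^{-A}$ and $|dA|\le\gamma\,dD$. Every bounded $\mathcal H$-predictable $g$ satisfies*
$$\mathbb E^\circ\int_0^Te^{A_t}g_t\,dA_t=0.\tag{4}$$
*If $\int_0^T\lambda\le K$, then $\mathrm{TV}(\mathbb P^\lambda,\mathbb P^\circ)\le\gamma\sqrt K/2$.*

*Proof.* The density formulas follow by substitution, and $|r-1|\le\gamma$.

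The left side of (4) equals $\mathbb E\int f(r-1)\lambda_{\rm obs}$, where $f=L_-g(\lambda/\lambda_{\rm obs}-1)$. This $f$ is $\mathcal H$-predictable. Hence $\mathbb E\int f\,dN$ equals both $\mathbb E\int fr\lambda_{\rm obs}$ and $\mathbb E\int f\lambda_{\rm obs}$, which proves (4).

Finally, $\mathrm{KL}(\mathbb P^\lambda\|\mathbb P^\circ)=\mathbb E^\lambda\int(r-1-\log r)\lambda\le\gamma^2K/2$ by (3). Pinsker's inequality gives the last claim. ∎

The lower bounds construct a hidden variable from its posterior process. This keeps the observed law exactly equal to $P_{\rm obs}$.

**Lemma 2.** *Let $\nu$ be a probability measure on a Polish space. Let $\varrho_t(u)\ge0$ be a measurable family of $\mathcal H$-martingales under $P_{\rm obs}$ with $\int\varrho_t\,d\nu=1$. Suppose that a treatment $(t,a)$ multiplies $\varrho(u)$ by a predictable factor $r(t,a;u)\in[1/\Gamma,\Gamma]$.*

*Draw the trajectory from $P_{\rm obs}$, and then draw $U$ from $\varrho_T\nu$. Draw $Y$ given $(\mathcal H_T,U)$ from any kernel that preserves its observed law given $\mathcal H_T$. With $\mathcal F_t=\mathcal H_t\vee\sigma(U)$, this is a $\Gamma$-confounder with ratio $r(t,a;U)$. If $\varrho_T(U)=1/W_T$, then under $\mathbb P^\lambda$ the trajectory has law $P$ and $U\sim\nu$ is independent of it.*

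*Proof.* The marks $\xi$ can be taken independent and uniform, and we suppress them. For predictable $f\ge0$, the martingale property gives

$$\mathbb E\sum_kf(t_k,a_k;U)=\int\mathbb E\Big[\sum_kf\,\varrho_{t_k}(u)\Big]\nu(du)=\int\mathbb E\Big[\int f\,r\varrho_{t-}(u)\lambda_{\rm obs}\Big]\nu(du)=\mathbb E\int fr\lambda_{\rm obs}.$$

This identifies the intensity. Under $\mathbb P^\lambda$, the pair $(\mathcal H_T,U)$ has density $L_TW_T\varrho_T$ with respect to $P_{\rm obs}\otimes\nu$, which gives the last claim. ∎

We use two instances of Lemma 2.

**The coin.** Let $x_t\in[0,1]$ be a martingale under $P_{\rm obs}$ whose jump at a treatment is a predictable $b$ with $|b|\le\eta\,m(x_{t-})$. Take $\nu$ uniform on $\{0,1\}$, $\varrho(1)=2x$ and $\varrho(0)=2(1-x)$. The ratios $1+b/x_-$ and $1-b/(1-x_-)$, with $0/0=0$, lie in $[1-\eta,1+\eta]\subseteq[1/\Gamma,\Gamma]$. If $x=\frac12+\int b\,(dN-\lambda_{\rm obs})$, then $d\varrho=\varrho_-(r-1)(dN-\lambda_{\rm obs})$ and $\varrho_0=1$, so $\varrho=1/W$.

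**The clock.** Fix $0<\alpha<\eta$. Let $\psi:[0,\infty)\to\{\pm1\}$ be a square wave of period $h$ with $\int_0^he^{-y}\psi(y)\,dy=0$. Put $\bar\psi(x)=\int_x^\infty e^{x-y}\psi(y)\,dy$. Then $\bar\psi(0)=0$, $|\bar\psi|\le h$ and $\bar\psi'=\bar\psi-\psi$ almost everywhere.

Let $\ell_k=\int_{t_{k-1}}^{t_k}\lambda_{\rm obs}$, with $t_0=0$, and let $\ell(t)$ be the same integral from the latest treatment to $t$. Take $\nu$ to be the law of independent fair signs $u_1,u_2,\ldots$, and set

$$\varrho_t(u)=\big(1+\alpha u_{N_t+1}\bar\psi(\ell(t))\big)\prod_{k\le N_t}\big(1+\alpha u_k\psi(\ell_k)\big).$$

This integrates to $1$ under $\nu$. The $k$-th treatment multiplies it by $r=(1+\alpha u_k\psi)/(1+\alpha u_k\bar\psi)$, which lies in $[1/\Gamma,\Gamma]$ when $h$ is small. Between treatments, its logarithmic derivative is $-(r-1)\sum_a\lambda_{\rm obs}$. Thus $\varrho=1/W$ is the density process of a bounded intensity, and hence a martingale.

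Given $\mathcal H_T$, the signs $S_k=U_k\psi(\ell_k)$, $k\le N$, are independent. They have mean $\alpha$ under $\mathbb P$ and mean $0$ under $\mathbb P^\lambda$.

### A.2 Proof of Formal Results

#### Proof of Theorem 1

In this proof only, constants may depend on $\Gamma$, $T$, $\mathcal A$ and the bound on the intensities. Give $\kappa$ the weak topology of $L^2$, so that scenarios form a compact metric space. Let $\mathcal Y$ be the set of joint laws of the data and a scenario under which the data have law $P_{\rm obs}$.

The expression in braces in (1) is regular. Indeed, each $w_t$ is continuous in $\mathsf s$. Along a convergent sequence of scenarios, $\varphi(t,\mathcal H_{t-},w_{t-})$ therefore converges pointwise and in $L^2$, so its integral against $\kappa\lambda_{\rm obs}$ converges. The expression is dominated by $C(L_T\Gamma^N+N+1)$, which is integrable because $\lambda$ and $\lambda_{\rm obs}$ are bounded. In particular, $v(\mu)=\mathbb E_\mu[L_Te^{w_T}Y]$ is continuous on $\mathcal Y$.

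Let $\mathcal G_t$ be generated by $\mathcal H_t$, the labels of treatments up to $t$, and $\kappa|_{[0,t]}$. Call $\mu\in\mathcal Y$ *causal* if every $M^{a,j}$ is a $\mathcal G$-martingale under $\mu$.

*Step 1: the identified set is $\{v(\mu):\mu\text{ causal}\}$.* Given a causal $\mu$, choose a predictable version of $\kappa$ by differentiating its time integral from the left. Draw $\xi_k$ uniformly from $[0,\kappa(t_k,a_k))$ if $j_k=+$, and from the complement otherwise. This gives a confounder with $r=\Gamma$ for $\xi<\kappa$ and $r=1/\Gamma$ elsewhere. It has $W=e^w$, so its value is $v(\mu)$.

Conversely, given a confounder, write $r=\tilde\kappa r_++(1-\tilde\kappa)r_-$ and put $\kappa=\int\tilde\kappa\,d\xi$. Using fresh randomness, label each treatment $+$ with probability $\tilde\kappa r_+/r$. Treatments with label $j$ then have intensity $\kappa_jr_j\lambda_{\rm obs}$, so the resulting law is causal. Averaging over the labels turns $1/r_{j_k}$ into $1/r$, and hence $e^{w_T}$ into $W_T$. The value is unchanged.

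*Step 2: the set is a closed interval.* By a monotone class argument and right continuity, $\mu$ is causal if and only if

$$\mathbb E_\mu\big[g\,(M^{a,j}_t-M^{a,j}_s)\big]=0\tag{5}$$

for all $a,j$, all dyadic multiples $s<t$ of $T$, and all bounded regular $\mathcal G_s$-measurable $g$. These constraints are linear and closed. The causal laws therefore form a compact convex set, whose image under $v$ is $[\theta^-,\theta^+]$.

*Step 3: minimax.* Let $B$ be the right side of (1). Under a causal law, the integral of any price has mean zero, so $\theta^+\le B$.

By measurable selection, the expected maximum in (1) is a maximum over $\mu\in\mathcal Y$. The objective is affine and continuous in $\mu$ and in $\varphi$, and $\mathcal Y$ is compact. Sion's (1958) minimax theorem lets us exchange the infimum and the maximum. Prices form a linear space and $B$ is finite, so a maximizer $\mu^*$ satisfies

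$$v(\mu^*)=B,\qquad \mathbb E_{\mu^*}\int\varphi^{a,j}\,dM^{a,j}=0\quad\text{for every price }\varphi.\tag{6}$$

The law $\mu^*$ need not be causal, because prices see the past of the scenario only through $w$. We now convert it to a causal law.

*Step 4: forgetting the past.* Fix $\varepsilon>0$. Under $\mu^*$, let $u_t=w_t+u_0$, where $u_0$ is independent and uniform on $[-\varepsilon,\varepsilon]$. For $n$ a power of two, put $s_i=iT/n$ and define $\mu_n$ as follows.

Draw $(\mathcal H_0,u_0)$ as under $\mu^*$. For $i=0,\ldots,n-1$, draw the trajectory and scenario on $(s_i,s_{i+1}]$ from their $\mu^*$-conditional law given only $(\mathcal H_{s_i},u_{s_i})$, and update $u$ by the increment of $w$. Finally, draw $Y$ from its conditional law given $(\mathcal H_T,u_T)$.

By induction, each $(\mathcal H_{s_i},u_{s_i})$ has the same law as under $\mu^*$, and so does $(\mathcal H_T,u_T,Y)$. Hence $\mu_n\in\mathcal Y$. Since $|u_T-w_T|\le\varepsilon$ under both laws, $v(\mu_n)\ge e^{-2\varepsilon}B$.

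Fix $a,j$, write $M=M^{a,j}$, and let $\Delta_i=M_{s_{i+1}}-M_{s_i}$. Under $\mu_n$, the mean of $\Delta_i$ given the whole past is $g_i=\mathbb E_{\mu^*}[\Delta_i\mid\mathcal H_{s_i},u_{s_i}]$. Let $f_i(\mathcal H_{s_i},w)$ be the average of $\operatorname{sgn}g_i(\mathcal H_{s_i},\cdot)$ over $[w-\varepsilon,w+\varepsilon]$. This function is $1/\varepsilon$-Lipschitz in $w$, and
$$\mathbb E|g_i|=\mathbb E_{\mu^*}\big[f_i(\mathcal H_{s_i},w_{s_i})\Delta_i\big].$$
Subtracting (6) for the price $\mathbf 1_{(s_i,s_{i+1}]}(t)f_i(\mathcal H_{s_i},w)$ gives

$$\mathbb E|g_i|\le\frac1\varepsilon\,\mathbb E_{\mu^*}\int_{s_i}^{s_{i+1}}|w_{t-}-w_{s_i}|\,|dM_t|\le\frac C{\varepsilon n^2}.$$

The last step uses $|w_{t-}-w_{s_i}|\le C(N_{t-}-N_{s_i}+1/n)$ and $|dM_t|\le dN_t+C\,dt$. These bounds involve only the observed treatments, which have bounded intensity.

Summing over $i$, the left side of (5) is $O(1/n)$ under $\mu_n$. Any limit point of $(\mu_n)$ is therefore causal, and its value is at least $e^{-2\varepsilon}B$. Letting $\varepsilon\to0$ gives $\theta^+\ge B$. ∎

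#### Proof of Theorem 2

*Upper bound.* Since $\hat{\mathbb E}W_T=1$ and $Y\in[0,1]$, we have $|\theta-p|\le\hat{\mathbb E}(1-W_T)_+$.

First let $\Gamma\le2$, so that $\gamma\le\min(1,2\eta)$. Define
$$\tau=T\wedge\inf\{t:\gamma D_t\ge1\text{ or }\gamma^2N_t\ge1\}.$$
On $\{\tau=T\}$, Lemma 1 gives $(1-W_T)_+\le\gamma D_\tau+|\log Z_\tau|$ and $d\hat{\mathbb P}/d\mathbb P^\circ=e^{A_T}\le e$. Therefore

$$|\theta-p|\le P(\tau<T)+\gamma\,\mathbb E_PD_\tau+e\,\mathbb E^\circ|\log Z_\tau| .$$

Write
$$-\log Z=\int\log r\,(dN-r\lambda)+\int(1/r-1+\log r)\,r\lambda .$$
The first term is a $\mathbb P^\circ$-martingale with quadratic variation at most $\gamma^2N$. By (3), the second is nonnegative, and its mean at $\tau$ is at most $\gamma^2\mathbb E^\circ N_\tau/2$. Davis's inequality and $\gamma^2N_\tau\le2$ now give

$$\mathbb E^\circ|\log Z_\tau|\le C\gamma\,\mathbb E^\circ\sqrt{N_\tau}=C\gamma\,\mathbb E\big[L_\tau e^{-A_\tau}\sqrt{N_\tau}\big]\le Ce\,\gamma\,\mathbb E_P\sqrt{N_\tau}.$$

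Each of $\mathbf 1\{\tau<T\}$, $\gamma D_\tau$ and $\gamma\sqrt{N_\tau}$ is at most $2\min\{1,\eta(\sqrt N+D)\}$. This proves the bound for $\Gamma\le2$.

Now let $\Gamma>2$, so that $\eta>1/2$. On $\{N=0\}$ we have $W_T\ge\exp(-\int\lambda_{\rm obs})\ge\exp(-\int\lambda-D)$. Also,
$$\mathbb E_P\Big[\mathbf 1\{N=0\}\int_0^T\lambda\Big]\le\mathbb E_P\int_0^{T\wedge t_1}\lambda=P(N\ge1).$$
Hence $|\theta-p|\le2P(N\ge1)+\mathbb E_P\min(1,D)\le CR$.

*Lower bound: converting a hidden bit into bias.* Suppose that the trajectory has law $P$ under $\mathbb P^\lambda$. Suppose also that, given $\mathcal H_T$, a hidden bit $B$ equals $1$ with probability $x\in(0,1)$ under $\mathbb P$ and with probability $1/2$ under $\mathbb P^\lambda$.

Generate $Y$ by assigning to $\{B=1\}$ either the top or the bottom $x$-fraction of its observed conditional law. Let $y(\cdot)$ be the quantile function of that law and $\bar y$ its mean, and put $k(x)=\int_{1-x}^1(y(u)-\bar y)\,du$. This function is concave, vanishes at $0$ and $1$, and satisfies $k(1/2)\ge\omega/2$. Thus $k(x)\ge\omega x(1-x)$.

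The means of $Y$ given $B=1$ and given $B=0$ differ in absolute value by $k(x)/(x(1-x))$ or $k(1-x)/(x(1-x))$. Both are at least $\omega$, and we may choose the sign of the difference on each trajectory. It follows that

$$\min\{\theta^+-p,\ p-\theta^-\}\ge\omega\,\mathbb E_P|x-\tfrac12| .\tag{7}$$

*The term $D$.* Take $B=U$ from the coin with
$$x_t=\frac12+\frac\eta4\int_0^{t\wedge\tau}\operatorname{sgn}(\lambda-\lambda_{\rm obs})\,(dN-\lambda_{\rm obs}),$$
where $\tau$ is now the first time that $|x_t-\frac12|\ge\frac14$. Up to $\tau$ we have $m(x_{t-})\ge\frac14$, so the jumps are admissible. Under $P$ the treatment intensity is $\lambda$, and so $\mathbb E_P[x_T-\frac12]=\frac\eta4\mathbb E_PD_{\tau\wedge T}$. Consequently
$$\mathbb E_P\min(1,\eta D)\le\eta\,\mathbb E_PD_{\tau\wedge T}+P(\tau\le T)\le8\,\mathbb E_P|x_T-\tfrac12| .$$

*The term $\sqrt N$.* Use the clock with $\alpha=\eta/2$. If $N=0$, let $B$ be an independent fair bit. Otherwise let $B$ indicate a positive majority among $S_1,\ldots,S_n$, where $n=2l+1$ is the largest odd integer at most $N$. As a function of $\alpha$, the probability $x$ of this event equals $1/2$ at $0$ and has derivative
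$$\frac n2\binom{2l}l\Big(\frac{1-\alpha^2}4\Big)^l .$$
This is nonnegative, and it is at least $c\sqrt n$ for $\alpha\le n^{-1/2}$. Hence $x-\frac12\ge c\min(1,\eta\sqrt N)$, after adjusting $c$.

Apply (7) to the better of the two constructions, and use $R\le\mathbb E_P\min(1,\eta D)+\mathbb E_P\min(1,\eta\sqrt N)$. ∎

#### Proof of Corollary 1

Put $d=|\sqrt\lambda-\sqrt{\lambda_{\rm obs}}|$. Then
$$\mathbb E_P\int d^2\le\mathbb E_P\int\Big(\lambda\log\frac\lambda{\lambda_{\rm obs}}-\lambda+\lambda_{\rm obs}\Big)\le k .$$
Since $|\lambda-\lambda_{\rm obs}|\le2\sqrt\lambda\,d+d^2$, Cauchy–Schwarz gives $\mathbb E_PD\le2\sqrt{k\,\mathbb E_PN}+k$. Substitute this into Theorem 2. ∎

#### Proof of Theorem 3

We compare $P$ with $\mathbb P^\circ$ first, and then $\mathbb P^\circ$ with $\mathbb P^\lambda$. Apart from $D$ having a bounded predictable rate and satisfying $D\le\bar D$, we use only $|dA|\le\gamma\,dD$. This justifies the last sentence of the theorem.

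**Lemma 3.** *Equation (2) has a unique bounded solution. It takes values in $[0,1]$, and $\mathbb E^\circ Y\le\bar q\le\mathrm{Lap}_{\gamma\bar D}(p)$.*

*Proof.* The function $m$ is $1$-Lipschitz. After $n$ iterations of (2), the distance at time $t$ between two inputs is at most $(\gamma(\bar D-D_t))^n/n!$ times their initial uniform distance. This gives existence and uniqueness.

Clearly $\bar Q\ge0$. Let $\tau\le T$ be the first time from $t$ onward at which $\bar Q\le1$. No bonus accrues on $[t,\tau)$, so $\bar Q_t=\mathbb E_P[\bar Q_\tau\mid\mathcal H_t]\le1$.

For an $\mathcal H$-predictable $\chi$ with values in $\{0,1\}$, and any process $X$ with values in $[0,1]$, define
$$\beta_t=\exp\Big(\gamma\int_0^t(1-2\chi)\,dD\Big),\qquad X^\chi_t=\beta_tX_t+\gamma\int_0^t\beta\chi\,dD .$$
Define $Y^\chi$ in the same way, with $t=T$ and $Y$ in place of $X_T$. Since $(1-2\chi)X+\chi=|X-\chi|$,
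$$dX^\chi=\beta\,dX+\gamma\beta\,|X-\chi|\,dD .\tag{8}$$

Take $X=\bar Q$, whose drift under $P$ is $-\gamma m(\bar Q)\,dD$. We have $|\bar Q-\chi|\ge m(\bar Q)$, with equality almost everywhere for $\chi=\mathbf 1\{\bar Q_->\frac12\}$. Hence (8) gives $\bar q=\min_\chi\mathbb E_PY^\chi$.

Next take $X_t=\mathbb E^\circ[Y\mid\mathcal F_t]$. Then $\mathbb E_PY^\chi=\mathbb E^\circ[e^{A_T}X^\chi_T]$. The process $X^\chi-\beta(X-\chi)$ is bounded and $\mathcal H$-predictable. The product rule, (4) and (8) give

$$\mathbb E_PY^\chi-\mathbb E^\circ Y=\mathbb E^\circ\int_0^Te^A\beta\,\big[(X-\chi)\,dA+\gamma|X-\chi|\,dD\big]\ge0 .$$

This proves $\mathbb E^\circ Y\le\bar q$.

Finally, let $\delta=\gamma\bar D$ and $y\in[e^{-\delta},1]$, and take $\chi_t=\mathbf 1\{e^{-\gamma D_t}>y\}$. If $e^{-\gamma D}\le y$, then $Y^\chi=1-y+e^{\gamma D}y^2Y$. Otherwise $Y^\chi=1-e^{-\gamma D}(1-Y)\le1-y+yY$. In both cases $Y^\chi\le1-y+e^\delta y^2Y$, so

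$$\bar q\le\min_{e^{-\delta}\le y\le1}\big(1-y+e^\delta y^2p\big)=\begin{cases}e^\delta p,&p\le e^{-\delta}/2,\\ 1-e^{-\delta}/(4p),&e^{-\delta}/2\le p\le1/2,\\ 1-e^{-\delta}(1-p),&p\ge1/2.\end{cases}$$

The right side is $\mathrm{Lap}_\delta(p)$. ∎

Lemmas 1 and 3 give $\theta\le\bar q+\gamma\sqrt K/2$. It remains to prove the Gaussian bound.

Fix $k>0$. Let $f(z,v)=\mathbb E(ze^{\sqrt v\,\Xi-v/2}-k)_+$, where $\Xi$ is standard normal. Direct differentiation gives

$$zf_{zz}=g(\log z),\qquad f_v=\tfrac z2\,g(\log z),\qquad\text{where } g(y)=\frac1{\sqrt v}\,\Phi'\Big(\frac{y-\log k+v/2}{\sqrt v}\Big).$$

We have $g\ge0$ and $|g'|\le1/(4v)$. For $u\in[1/\Gamma,\Gamma]$, Taylor's formula yields

$$f(zu,v)-f(z,v)-(u-1)zf_z=z\int_1^u\frac{u-x}x\,g(\log zx)\,dx\le z\Big(g(\log z)+\frac\gamma{4v}\Big)(u\log u-u+1).$$

Under $\mathbb P^\circ$, the martingale $Z$ is multiplied by $u=1/r$ at rate $r\lambda$. By (3),
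$$r\,(u\log u-u+1)=r-1-\log r\le\gamma^2/2 .$$
Put $v_t=\gamma^2(1+K-\int_0^t\lambda)\ge\gamma^2$. In the drift of $f(Z_t,v_t)$, the term $f_v\,dv_t$ cancels the part of the bound above that contains $g(\log z)$. The drift is thus at most $\frac\gamma8Z_t\,(-dv_t)/v_t$. By localization and Fatou's lemma,

$$\mathbb E^\circ(Z_T-k)_+\le\mathbb E^\circ f(Z_T,v_T)\le f(1,v_0)+\frac\gamma8\,\mathbb E^\lambda\log\frac{v_0}{v_T}\le f(1,v_0)+\frac\gamma8\log(1+K).$$

Now $\theta=\mathbb E^\circ[Z_TY]\le k\bar q+\mathbb E^\circ(Z_T-k)_+$. By the Neyman–Pearson lemma for two Gaussians, the infimum over $k$ of $k\bar q+f(1,v_0)$ is $\mathrm G_{\sqrt{v_0}}(\bar q)$. Since $\sqrt{v_0}=\gamma\sqrt{K+1}$, the theorem follows. ∎

#### Proof of Theorem 4

*(a)* We construct a coin whose posterior tracks $\bar Q$. Let $\Delta=\gamma\sqrt K+\gamma^2\bar D+\sqrt V$ and $\varepsilon=\sqrt\Delta$. The claim is trivial unless $0<\varepsilon<\frac12$.

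Martingale representation under $P$ gives
$$\bar Q_t=\bar Q_0+J_t+\int_0^tj\,(dN-\lambda)-\gamma\int_0^tm(\bar Q)\,dD .$$
Here $\mathbb E_P\int j^2\lambda=V$, and $J$ is the integral of a bounded predictable function against the compensated non-treatment events. In particular, $J$ is also a local martingale under $P_{\rm obs}$. The identity holds $P_{\rm obs}$-almost surely as long as $L_t>0$.

Put $b=\eta\,m(\bar Q_-)\operatorname{sgn}(\lambda-\lambda_{\rm obs})$ and
$$x_t=\varepsilon+(1-2\varepsilon)\Big(\bar Q_0+J_t-\int_0^tb\,(dN-\lambda_{\rm obs})\Big).$$
While $L_t>0$, this equals $\varepsilon+(1-2\varepsilon)(\bar Q_t+\zeta_t)$, where
$$\zeta_t=-\int_0^t(j+b)(dN-\lambda)+(\gamma-\eta)\int_0^tm(\bar Q)\,dD .$$
Stop $x$ at the first time $\tau$ at which $|\zeta_t|\ge\varepsilon$ or $L_t=0$.

For $t\le\tau$ we have $|\zeta_{t-}|\le\varepsilon$, and hence $m(x_{t-})\ge(1-2\varepsilon)m(\bar Q_{t-})$. Jumps at treatments are therefore admissible, and they keep $x$ in $[0,1]$. The process $\zeta$ jumps only at treatments, so $x$ stays in $[0,1]$ at all other times too. Thus the stopped $x$ is a bounded martingale under $P_{\rm obs}$, and it defines a coin $U$.

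Couple $Y$ maximally with $U$ given $\mathcal H_T$. On $\{\tau>T\}$, they differ with conditional probability $|x_T-\bar Q_T|\le2\varepsilon$. Since $|b|\le\gamma$ and $\gamma-\eta\le\gamma^2$,
$$P(\tau\le T)\le\mathbb E_P|\zeta_{\tau\wedge T}|/\varepsilon\le\Delta/\varepsilon=\varepsilon .$$
Hence $\hat{\mathbb P}(Y\ne U)\le3\varepsilon$. Lemma 1 then gives $\mathbb P^\lambda(Y\ne U)\le3\varepsilon e^{\gamma\bar D}+\gamma\sqrt K/2$.

The coin is $\mathcal F_0$-measurable, so $\mathbb P^\lambda(U=1)=\mathbb E\,x_0\ge\bar q-\varepsilon$. Therefore
$$\theta\ge\mathbb P^\lambda(U=1)-\mathbb P^\lambda(Y\ne U)\ge\bar q-5\varepsilon e^{\gamma\bar D}.$$

*(b)* The upper limit follows from Theorem 3, because $\gamma\log(1+K)\to0$.

For the lower limit, put $q=\mathrm{Lap}_{\eta\bar D}(p)$. On $[0,K]$, use the clock with $\alpha=\eta(1-\gamma)$. Let $B$ indicate that $\sum_{k\le N_K}S_k$ lies in the lowest $q$-fraction of its $\mathbb P$-conditional law given $\mathcal H_K$, with randomization at the boundary. Then $\mathbb P(B=1\mid\mathcal H_K)=q$.

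Under $\mathbb P^\lambda$ the signs are fair, $N_K$ is Poisson with mean $K$, and $\alpha\sqrt{N_K}\to\sigma$ in probability. The central limit theorem gives
$$\mathbb P^\lambda(B=1)\to\mathrm G_\sigma(\mathrm{Lap}_\delta(p)).$$

On $[K,K+\bar D]$, let $x_t$ solve $x'=-\eta\,m(x)$ with $x_K=q$. Since $F'=m(F)$, we have $x_{K+\bar D}=p$. Until the first treatment after $K$, set
$$r=1+\eta\,\frac{m(x_t)}{x_t}\ \text{ if }B=1,\qquad r=1-\eta\,\frac{m(x_t)}{1-x_t}\ \text{ if }B=0 .$$
Set $r=1$ afterwards. By Bayes' rule, $x_t$ is the posterior probability of $B=1$ while no such treatment has occurred, and the observed intensity is $1$.

Let $Y=B$ if there is no treatment after $K$. Otherwise let $Y$ be an independent $\mathrm{Bernoulli}(p)$ variable. The data then have the required law. The target policy never treats after $K$, so $\theta=\mathbb P^\lambda(B=1)$. ∎

### A.3 Discrete Time Version

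The upper bound has a short analogue in discrete time. Consider $n$ decisions with observed policy $\pi_{{\rm obs},t}$ and target policy $\pi_t\ll\pi_{{\rm obs},t}$. Suppose that the propensities given the hidden history are $r_t\pi_{{\rm obs},t}$, with $1/\Gamma\le r_t\le\Gamma$.

**Lemma 4.** $\ |\theta-p|\le\gamma\Big(\tfrac12\sqrt n+\mathbb E_P\sum_t\|\pi_t-\pi_{{\rm obs},t}\|_1\Big).$

*Proof.* Let $c_t=\sum_ar_t\pi_t$, and let $\mathbb P^\circ$ assign treatments with probabilities $r_t\pi_t/c_t$. Since $\sum_ar_t\pi_{{\rm obs},t}=1$,
$$\log c_t\le c_t-1=\sum_a(r_t-1)(\pi_t-\pi_{{\rm obs},t})\le\gamma\|\pi_t-\pi_{{\rm obs},t}\|_1 .$$
We have $d\mathbb P^\circ/d\hat{\mathbb P}=\prod_tc_t^{-1}$, so $\mathrm{TV}(\hat{\mathbb P},\mathbb P^\circ)\le\gamma\,\mathbb E_P\sum_t\|\pi_t-\pi_{{\rm obs},t}\|_1$.

By Hoeffding's lemma, $\mathrm{KL}(\pi_t\,\|\,r_t\pi_t/c_t)\le(\log\Gamma)^2/2$. The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb P^\pi,\mathbb P^\circ)\le\gamma\sqrt n/2$. ∎

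For example, let both policies be fair coin flips, and let $Y$ be an independent fair bit. Consider the model of Tan (2023) with odds ratio $\Gamma$. In each period, patients who deviate from a given schedule may have a probability of $Y=0$ under that schedule that is smaller by a factor $\Gamma$. The sharp upper bound for every schedule is therefore
$$1-\frac12\Big(\frac{1+1/\Gamma}2\Big)^n ,$$
and the lower bound is symmetric about $1/2$. With $\gamma=n^{-3/4}$, the averaged bounds tend to $[0,1]$. Any single hidden process with the same bound on the odds ratio satisfies Lemma 4, and so has $|\theta-\frac12|\le n^{-1/4}/2$.
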